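# Smooth Exact Penalty Functions for Continuous Inequality Constraints: Generic Existence on an Interval and an Obstruction in Higher Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether an optimization problem with continuous inequality constraints can be replaced by one smooth unconstrained problem in finitely many variables. Suppose that the constraints are $C^\infty$ and indexed by a compact interval, that the objective is $C^3$, and that the feasible set is nonempty and compact. Under a linear independence condition, which is generic and allows degenerate active indices, we construct a penalty function that is everywhere as smooth as the objective. For large penalty parameters, and on a region containing all nearly feasible points, its local minimizers correspond exactly to those of the original problem. On that region, the KKT residual of the original problem is at most a constant times the second-order stationarity residual of the penalty function. For analytic constraints, the function is given by explicit integrals.

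We then show that the restriction to an interval is essential. Let the index set be a cube of dimension at least two, and fix any Hölder exponent. In sufficiently many variables, there is an open set of constraint systems for which no $C^3$ exact penalty function depending affinely on the objective satisfies the residual bound with that exponent, uniformly in the objective.

## 1 Introduction

Design specifications that must hold over a whole range of frequencies or times lead to problems of the form

$$\min\ f(x)\tag{1.1a}$$
$$\text{subject to}\quad \phi_j(x,\omega)\le 0,\quad \forall\,\omega\in\Omega,\ j=1,\dots,m,\tag{1.1b}$$

where $x\in\mathbb R^n$. We call this Problem (P) and denote its feasible set by $X$. Except in Section 3, $\Omega$ is a compact interval, normalized to $[-1,1]$.

Integrating the constraint violation avoids a global maximization over $\Omega$ at every iterate. The methods in [14] and [24] do this with smooth integrands, and recover a solution only in a limit. Conn and Gould [4] obtained an exact penalty function by normalizing the integral, but their function is nonsmooth. So are the exact penalty functions based on the maximal violation, studied recently in [1].

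Building on Huyer and Neumaier [13], Yu, Teo, Zhang and Bai [26] added a variable $\epsilon$ to the integral penalty function; see also [17]. Their aim was an unconstrained problem, suitable for standard smooth methods, whose local minimizers are local minimizers of Problem (P). Their function is differentiable for $\epsilon>0$. At $\epsilon=0$, however, it equals $f$ on $X$ and $+\infty$ elsewhere, so it is discontinuous at every solution on the boundary of $X$. Dolgopolik [6] showed that the exactness of functions of Huyer–Neumaier type reduces to that of ordinary nonsmooth penalty functions.

For finitely many constraints, differentiable exact penalty functions go back to Fletcher [8]. They have been extended to nonlinear semidefinite programs in [7] and [9], and a form that needs no derivative of $f$ is given in [25]. The classical reduction of Problem (P) to finitely many constraints [12] is local, and requires the active indices to be nondegenerate maximizers of $\phi_j(x,\cdot)$. This requirement can fail at feasible points in a way that survives all small perturbations [15]. Constraints that are polynomial in $\omega$ can be written exactly with sums of squares [19], and other constraints have been treated by polynomial approximation [21].

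In this paper, we attain the aim of [26] with a function that is smooth everywhere, for generic smooth constraints with a nonempty compact feasible set. We multiply each constraint by a weight, positive near $X$, which turns it into a polynomial in $\omega$ with no approximation error. We show that the weights can be chosen so that squared slack polynomials then define a compact manifold, even above degenerate points of $X$. The resulting penalty function has the same local minimizers as Problem (P) among nearly feasible points. Its gradient and Hessian also bound the KKT residual of Problem (P) linearly (Theorem 2.8).

We also prove that a penalty function with such a bound need not exist when the index set has dimension two or more. Within the class of penalty functions that are affine in the objective, the bound fails on an open set of constraint systems, whatever the number of auxiliary variables and whatever Hölder exponent is prescribed (Theorem 3.1). Thus no generic constraint qualification can restore it. To our knowledge, both results are new.

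Several tools are borrowed. The last step of the construction is the constraint dissolving function of Xiao, Liu and Toh [25]. The use of a rank-deficient factor to obtain the sign of a multiplier comes from Burer and Monteiro [3]; see [5] and [16] for the general theory. Averaging over contours is a device from Mather's proof of the division theorem [18]. The negative result rests on a theorem of Scheiderer [23], and uses semidefinite factorizations [11] with a rescaling in the spirit of [2].

Section 2 constructs the penalty function and proves its exactness. Section 3 treats index sets of higher dimension. Section 4 gives an algorithm and an example, and Section 5 concludes.

## 2 Smooth exact penalty function method

Write $g_j=-\phi_j$. The letters $c$ and $C$ denote positive constants that may change from line to line. The KKT residual of Problem (P) is

$$\kappa_f(x)=\max_{j,\omega}\max\{0,\phi_j(x,\omega)\}+\inf_{\mu}\Big\{\Big\|\nabla f(x)-\sum_j\int_\Omega\nabla_xg_j\,d\mu_j\Big\|+\sum_j\int_\Omega|g_j|\,d\mu_j\Big\},$$

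where $\mu_1,\dots,\mu_m$ range over finite nonnegative measures. The second-order stationarity residual of a function $F$ is

$$\mathcal R(F;z)=\|\nabla F(z)\|+\max\{0,-\lambda_{\min}(\nabla^2F(z))\}.$$

**Definition 2.1.** *Let $0<\theta\le1$. A smooth exact penalty with exponent $\theta$ for the constraints (1.1b) consists of an open set $Z\subset\mathbb R^n\times\mathbb R^q$, for some $q$, and an affine map $f\mapsto F^f$ from $\{f:\|f\|_{C^3(\mathbb R^n)}\le1\}$ to $C^3(Z)$, with the following properties.*

*(E1) $\min_ZF^f=\min_Xf$, and the minimum on $Z$ is attained at a point whose $x$-component solves Problem (P).*

*(E2) $\kappa_f(x)\le C\,\mathcal R(F^f;z)^\theta$ whenever $z=(x,Y)\in Z$ and $\mathcal R(F^f;z)\le1$. Here $C$ is independent of $f$ and $z$.*

Property (E2) says that the stopping test of an unconstrained method certifies approximate optimality for Problem (P). It does not follow from a correspondence of minimizers. For instance, substituting $x=y^4$ for the constraint $x\ge0$ preserves minimizers, but makes $y=0$ second-order stationary for every objective. Affine dependence on $f$ rules out functions built from a known solution. It holds for functions of the form $f+\sigma b$, for Fletcher's function, and for the function below.

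**Definition 2.2.** *The constraint qualification holds at $x\in X$ if there are finitely many pairs $(j_\nu,\omega_\nu)$ with $g_{j_\nu}(x,\omega_\nu)=0$, each of these zeros has finite order $k_\nu$ in $\omega$, and the vectors*

$$\partial_\omega^{\,i}\nabla_xg_{j_\nu}(x,\omega_\nu),\qquad 0\le i<k_\nu/2,$$

*taken over all $\nu$, are linearly independent.*

When all orders are at most two, this is the usual independence of the active gradients. Throughout this section we make the following assumptions.

(A1) The $\phi_j$ are $C^\infty$ on $\mathbb R^n\times\mathbb R$, and $X$ is nonempty and compact.

(A2) The constraint qualification holds at every point of $X$.

(A3) $\|f\|_{C^3(\mathbb R^n)}\le L$.

Any $C^3$ objective satisfies (A3) after it is cut off away from $X$. Lemma 2.3 shows that (A2) is generic.

Let $\mathcal P_N$ be the space of real polynomials in $\omega$ of degree at most $N$, with a fixed inner product. Let $\mathcal K$ be the cone of those that are nonnegative on $\Omega$. In Section 2.1 we construct an integer $N$ and smooth weights $\rho_j\ge0$, positive near $X\times\Omega$, such that

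$$P_j(x):=\rho_j(x,\cdot)\,g_j(x,\cdot)\in\mathcal P_N\quad\text{for all }x.\tag{2.1}$$

For a real Laurent polynomial $p(\zeta)$, put $\bar p(\zeta)=p(1/\zeta)$ and $|p|^2=p\bar p$. Laurent polynomials with $p=\bar p$ are identified with polynomials in $\omega=(\zeta+\zeta^{-1})/2$. Let $Y_j$ be a real $(N+1)\times(N+2)$ matrix. We read its columns as the coefficient vectors of polynomials $p_1,\dots,p_{N+2}$ of degree at most $N$, and set

$$S(Y_j)=\sum_{s=1}^{N+2}|p_s|^2\in\mathcal K.$$

With $Y=(Y_1,\dots,Y_m)\in\mathbb R^q$ and $z=(x,Y)$, define

$$h(z)=P(x)-S(Y):=\big(P_j(x)-S(Y_j)\big)_{j=1}^m,\qquad J=Dh.$$

Let $\eta(t)=te^{-1/t}$ for $t>0$ and $\eta(t)=0$ otherwise. This function is convex and $C^\infty$. Choose $R_0$ with $X\subset\{\|x\|<R_0\}$, and define the constraint violation

$$\Delta(x)=\eta(\|x\|^2-R_0^2)+\sum_{j=1}^m\int_\Omega\eta(\phi_j(x,\omega))\,d\omega.$$

It is coercive and vanishes exactly on $X$, where all its derivatives vanish too. For parameters $\Lambda,\sigma>0$, the penalty function is

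$$F_\sigma(z)=f(\psi(z))+\sigma b(z),\tag{2.2}$$

where

$$b=\|h\|^2+\Lambda\Delta,\qquad \psi=x-DP(x)^{T}(JJ^{T}+bI)^{-1}h.\tag{2.3}$$

We call the minimization of $F_\sigma$ over $\mathbb R^{n+q}$ Problem $(P_\sigma)$.

Informally, $\sigma b$ attracts $z$ to the set

$$M=\{z: b(z)=0\}=\{(x,Y):x\in X,\ h(x,Y)=0\}.$$

The map $\psi$ makes $f\circ\psi$ constant to first order in directions normal to $M$. Hence the objective does not pull minimizers away from $M$, and a quadratic penalty term suffices.

### 2.1 Reduction to finitely many equations

We begin with genericity. The proof is a transversality argument of the kind used in [15].

**Lemma 2.3.** *Let the $\phi_j$ be any $C^\infty$ functions. For almost every $\pi\in\mathcal P_{2n+1}^m$, the constraints $\phi_j(x,\omega)+\pi_j(\omega)\le0$ satisfy the constraint qualification at every feasible point.*

*Proof.* Consider systems

$$\partial_\omega^{\,i}(\phi_{j_\nu}+\pi_{j_\nu})(x,\omega_\nu)=0,\qquad 0\le i<k_\nu,\tag{2.4}$$

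with distinct pairs $(j_\nu,\omega_\nu)$. Each $\omega_\nu$ is either a fixed endpoint with $k_\nu\ge1$, or an unknown interior point with $k_\nu\ge2$. Let $K=\sum k_\nu$, and let $I\le K/2$ be the number of interior points.

If $K\le2n+2$, Hermite interpolation shows that the derivative of (2.4) with respect to $\pi$ is onto. There are finitely many such systems. By the parametric Sard theorem, for almost every $\pi$, each has a Jacobian of rank $K$ in its $n+I$ unknowns at every solution. A solution can therefore exist only if $K\le n+K/2$, that is, $K\le2n$.

At a feasible point, interior zeros have even or infinite order. If the total order of the zeros exceeded $2n$, then dropping zeros and lowering orders would give a solution with $K\in\{2n+1,2n+2\}$. So the total order is at most $2n$, and the rank conclusion applies with the true orders. For an interior zero, $i<k_\nu/2$ implies $i+1<k_\nu$. The corresponding rows of the Jacobian thus have zero entries in the columns of the $\omega_\nu$, as do the rows of the endpoints. Their $x$-parts are therefore independent. □

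For $x\in X$, let $W_{j,x}=\pm\prod_{\nu:j_\nu=j}(\omega-\omega_\nu)^{k_\nu}$, with the sign that makes it nonnegative on $\Omega$.

**Lemma 2.4.** *There exist an integer $N$, an open set $V\supset X$, and finitely many nonnegative functions $\rho_{j\ell}\in C^\infty(\mathbb R^n\times\Omega)$ such that, for each $j$:*

*(a) $\rho_{j\ell}(x,\cdot)g_j(x,\cdot)\in\mathcal P_N$ for all $x$ and $\ell$;*

*(b) $\sum_\ell\rho_{j\ell}>0$ on $V\times\Omega$;*

*(c) for $x\in X$, the polynomials in (a) span the multiples of $W_{j,x}$ in $\mathcal P_N$.*

*Proof.* We drop the index $j$, since the construction works for every sufficiently large $N$.

*Step 1.* We reduce to the case in which, for $x$ near $X$, the function $g$ extends smoothly to a complex neighborhood of $\Omega$ and is holomorphic in $\omega$. For real analytic $g$ this is already true.

In general we use the Malgrange preparation theorem [10, Chapter IV]. It states that if $g(x_0,\cdot)$ has a zero of order $k$ at $\omega_0$, then near $(x_0,\omega_0)$ the function $g$ is the product of a nonvanishing smooth function and a monic polynomial of degree $k$ in $\omega$. This polynomial has smooth coefficients and equals $(\omega-\omega_0)^k$ at $x_0$.

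For $x_0\in X$, multiply together the polynomials belonging to all zeros in $\Omega$. The quotient of this product by $g$ is smooth and nonvanishing on $V_0\times\Omega$, for a small ball $V_0$ about $x_0$. After a change of sign it is positive. A finite partition of unity gives a smooth $\tilde\rho\ge0$, positive near $X\times\Omega$, such that $\tilde\rho g$ is a polynomial in $\omega$ of bounded degree. We replace $g$ by $\tilde\rho g$.

*Step 2.* Let $\Gamma_r$ be the ellipse $\{\cos(t+\mathrm ir):0\le t\le2\pi\}$. These ellipses shrink to $\Omega$ as $r\downarrow0$. Fix $R>0$ such that $g(x,\cdot)$ is holomorphic on a fixed neighborhood of the closed region bounded by $\Gamma_R$. By Rouché's theorem and compactness, $g(x,\cdot)$ has at most $N$ zeros in that region, for some $N$ and all $x$ near $X$. Let $\chi\ge0$ be a smooth function with compact support in this neighborhood of $X$, and positive on $X$. Put

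$$\beta_r(x)=\exp\Big(-\int_0^{2\pi}|g(x,\cos(t+\mathrm ir))|^{-2}\,dt\Big).$$

This vanishes exactly when $g(x,\cdot)$ has a zero on $\Gamma_r$. Otherwise, let $W_r(x,\cdot)$ be the monic polynomial having the zeros of $g(x,\cdot)$ inside $\Gamma_r$, with multiplicities. It is real, and we change its sign if necessary so that $W_r/g>0$ on $\Omega$. For $0\le i,l\le N$, define

$$\rho_{(i,l)}(x,\omega)=\chi(x)(2+\omega)^l\int_0^Rr^i\beta_r(x)\,\frac{W_r(x,\omega)}{g(x,\omega)}\,\mathbf 1_{\{\deg W_r\le N-l\}}\,dr,\tag{2.5}$$

where the integrand is zero when $\beta_r(x)=0$. Properties (a) and (b) are immediate.

To prove smoothness, let $\epsilon=\min_{\Gamma_r}|g(x,\cdot)|$. Where $\epsilon>0$, the degree and sign of $W_r$ are locally constant in $x$. Newton's identities express its coefficients through the power sums

$$\frac1{2\pi\mathrm i}\oint_{\Gamma_r}w^k\,\frac{\partial_wg(x,w)}{g(x,w)}\,dw.\tag{2.6}$$

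So each $x$-derivative of these coefficients is $O(\epsilon^{-A})$ for some $A$, uniformly in $r$ and in $x\in\operatorname{supp}\chi$. We have $|g|\ge\epsilon/2$ within distance $c\epsilon$ of $\Gamma_r$, and $W_r/g$ is holomorphic inside $\Gamma_r$. The maximum principle and Cauchy's estimates then give bounds of the same form for all derivatives of $W_r/g$ on $\Omega$.

The integral in $\beta_r$ is at least $\int_0^\pi(\epsilon+Ct)^{-2}dt\ge c/\epsilon$. Hence every derivative in $(x,\omega)$ of the integrand in (2.5) is $O(\epsilon^{-A}e^{-c/\epsilon})$ for some $A$. Since $\epsilon$ is Lipschitz in $x$, the extension by zero is smooth, with derivatives bounded uniformly in $r$. We may therefore differentiate under the integral.

*Step 3.* Fix $x\in X$. The values of $r$ with $\beta_r(x)=0$ cut $(0,R)$ into intervals $I_1,\dots,I_k$, in increasing order, with $k\le N+1$. The polynomial $W_r(x,\cdot)$ is constant in $r$ on each interval, and equals $W_x$ on $I_1$.

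Consider the map $v\mapsto\big(\int_{I_i}v(r)\beta_r(x)\,dr\big)_{i=1}^k$ on polynomials of degree less than $k$. It is injective, because an element of its kernel has a zero in each interval. So it takes the value $(1,0,\dots,0)$. Consequently the span in (c) contains $(2+\omega)^lW_x$ for all $l\le N-\deg W_x$. Every $W_r$ is a multiple of $W_x$, so (c) follows. □

The weights in (2.1) are

$$\rho_j=\sum_\ell u_{j\ell}\,\rho_{j\ell},$$

where $u=(u_{j\ell})$ is a vector of positive numbers. For analytic constraints, (2.5) and (2.6) define them by integrals, without root finding or maximization.

We record three facts about $S$. First, by the Fejér–Riesz theorem, a polynomial of degree at most $k$ that is nonnegative on $\Omega$ equals $|p|^2$ for a real polynomial $p$ of degree at most $k$. Hence $M$ projects onto $X$.

Second, with $\operatorname{av}(Q)=\frac1\pi\int_0^\pi Q(\cos t)\,dt$, we have

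$$\operatorname{av}(S(Y_j))=\|Y_j\|^2.\tag{2.7}$$

Hence $M$ is compact and $b$ is coercive.

Third, suppose that $S(Y_j)=WQ$, where $W$ has degree $k$ and all its zeros in $\Omega$, and $Q>0$ on $\Omega$. Write $W=|a|^2$ with $\deg a\le k$. The polynomial $\zeta^kW=a\cdot\zeta^k\bar a$ has degree $2k$ and all its zeros on the unit circle. So $a$ has degree $k$ and all its zeros there. Since $|p_s|\le C|a|$ on the circle, we obtain

$$p_s=a\,r_s,\qquad \deg r_s\le N-k,\qquad \sum_s|r_s|^2=Q.\tag{2.8}$$

**Lemma 2.5.** *For almost every positive $u$, the derivative $J$ is onto at every point of $M$.*

*Proof.* Regard $h$ as a function of $(x,Y,u)$ with $x\in V$. At a zero of this function, $x\in X$ by Lemma 2.4(b). By the parametric Sard theorem, it suffices to show that the full derivative is onto at each zero. Let the functional $\lambda=(\lambda_j)$ annihilate its image. Fix $j$, put $W=W_{j,x}$, and use (2.8).

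Varying $u$ shows, by Lemma 2.4(c), that $\lambda_j$ vanishes on the multiples of $W$ in $\mathcal P_N$. So it extends to a functional on $\mathbb R[\omega]$ that vanishes on all multiples of $W$. Varying $Y_j$ gives

$$\lambda_j(\bar p_sv+p_s\bar v)=0\tag{2.9}$$

for polynomials $v$ of degree at most $N$. Equation (2.9) also holds for Laurent multiples $v$ of $a$, because the argument of $\lambda_j$ is then a multiple of $W$. Since $a(0)\ne0$ and $\deg a\le N$, it holds for all real Laurent polynomials $v$.

Choose $\tilde Q\in\mathbb R[\omega]$ with $Q\tilde Q\equiv1$ modulo $W$. Replacing $v$ by $r_s\tilde Qv$ in (2.9) and summing over $s$ yields

$$\lambda_j(\bar av+a\bar v)=0\quad\text{for all }v.$$

At a point of the circle above an interior zero $\omega_\nu$, the functions $\bar a$ and $\omega-\omega_\nu$ vanish to orders $k_\nu/2$ and $1$. Above an endpoint, the orders are $k_\nu$ and $2$. Thus $\prod_{\nu:j_\nu=j}(\omega-\omega_\nu)^{\lceil k_\nu/2\rceil}$ is a Laurent multiple of $\bar a$, and $\lambda_j$ vanishes on its multiples. It follows that $\lambda_j$ is a linear combination of derivatives of order $i<k_\nu/2$ at the points $\omega_\nu$.

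Finally, $\nabla_xP_j=\rho_j\nabla_xg_j+g_j\nabla_x\rho_j$, and such a functional annihilates the second term. Varying $x$ therefore gives $\sum_j\lambda_j(\rho_j\nabla_xg_j)=0$. The functional $\lambda_j(\rho_j\,\cdot)$ is a combination of the same derivatives, so it is zero by (A2). As $\rho_j>0$, we conclude that $\lambda=0$. □

We fix such a $u$. Then $M$ is a compact smooth manifold, and $JJ^T+bI$ is invertible everywhere. Hence $\psi$ and $b$ are $C^\infty$ on $\mathbb R^{n+q}$, and $F_\sigma$ is as smooth as $f$.

The next lemma ensures that the slack variables create no new local minimizers.

**Lemma 2.6.** *Let $(x,Y)\in M$, and let $x'$ run through a sequence in $X$ tending to $x$. Along a subsequence, there are $Y'\to Y$ with $(x',Y')\in M$.*

*Proof.* We treat each $j$ separately and drop the index. Write $P(x)=WQ$ with $W=W_x$ and $k=\deg W$. Collecting the $k$ zeros of $P(x')$ that approach those of $W$ gives a real factorization $P(x')=W'Q'$, with $W'\to W$ in $\mathcal P_k$ and $Q'\to Q$ in $\mathcal P_{N-k}$.

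Eventually $Q'>0$ on $\Omega$, so $W'\ge0$ there, and $W'=|a'|^2$ with $\deg a'\le k$. By (2.7), $a'\to a$ along a subsequence. Then $|a|^2=W$, and (2.8) holds for this $a$.

Choose $\epsilon'\to0^+$ such that $Q'-(1-\epsilon')Q\ge0$ on $\Omega$. Write this polynomial as $|v'|^2$ with $\deg v'\le N-k$; then $v'\to0$. We have

$$P(x')=(1-\epsilon')\sum_s|a'r_s|^2+|a'v'|^2.$$

Let $G'$ be the corresponding sum of outer products of coefficient vectors. Then $G'\succeq0$ and $G'\to YY^T$. Write $Y=(YY^T)^{1/2}O$ with $OO^T=I$, and put $Y'=(G')^{1/2}O$. Then $Y'\to Y$. Since $S(Y')$ depends only on $Y'Y'^T=G'$, it equals $P(x')$. □

### 2.2 Exactness analysis

Call $\delta>0$ *admissible* if $\nabla\Delta(x)\ne0$ whenever $0<\Delta(x)\le\delta$. If the $\phi_j$ are convex in $x$, then $\Delta$ is convex and every $\delta$ is admissible.

We shall twice use the following variation. Since $Y_j$ has more columns than rows, there is a unit vector $e$ with $Y_je=0$. For every polynomial $p$ of degree at most $N$, identified with its coefficient vector,

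$$S(Y_j+t\,pe^T)=S(Y_j)+t^2|p|^2.\tag{2.10}$$

**Lemma 2.7.** *Every sufficiently small $\delta$ is admissible. If $\delta$ is admissible and $\Lambda$ is sufficiently large, then $\mathcal R(b;z)>0$ for all $z\notin M$ with $\Delta(x)\le\delta$.*

*Proof.* Let $x_0\in X$. By (A2), there is $\xi$ with $\nabla_xg_{j_\nu}(x_0,\omega_\nu)\cdot\xi=1$ for all $\nu$. For large $\alpha$, every polynomial $DP_j(x_0)\xi+\alpha P_j(x_0)$ is then positive on $\Omega$. Hence, for infeasible $x$ near $x_0$,

$$DP(x)\xi+\alpha P(x)\in\mathcal K^m,\qquad \nabla\Delta(x)\cdot\xi<0.\tag{2.11}$$

Let $V_1$ be the union of these neighborhoods. It does not depend on $\Lambda$, and it contains $\{\Delta\le\delta\}$ for small $\delta$. This proves the first assertion.

Suppose that $\mathcal R(b;z)=0$. The second-order condition along (2.10) gives $\langle h,Q\rangle\le0$ for all $Q\in\mathcal K^m$. Stationarity under scaling of $Y$ gives $\langle h,S(Y)\rangle=0$. Therefore

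$$\|h\|^2=\langle h,P(x)\rangle,\qquad \|h\|\le\|P(x)\|.$$

If $x\in X$, then $P(x)\in\mathcal K^m$, so $h=0$ and $z\in M$. If $x\in V_1\setminus X$, then (2.11) gives the contradiction

$$0=\nabla_xb\cdot\xi=2\langle h,DP\,\xi+\alpha P\rangle-2\alpha\|h\|^2+\Lambda\nabla\Delta\cdot\xi<0.$$

On the compact set $\{\Delta\le\delta\}\setminus V_1$, we have $\|\nabla_xb\|\ge\Lambda\|\nabla\Delta\|-2\|DP\|\,\|P\|$. This is positive for large $\Lambda$. □

We now fix such $\delta$ and $\Lambda$, and put $Z=\{(x,Y):\Delta(x)<\delta\}$. No restriction is placed on $Y$. The following theorem is our first main result.

**Theorem 2.8.** *Let (A1)–(A3) hold. There are constants $\sigma_0$ and $C$, depending on $f$ only through $L$, such that the following statements hold for every $\sigma\ge\sigma_0$.*

*(i) For every $z=(x,Y)\in Z$,*

$$\kappa_f(x)\le C\,\mathcal R(F_\sigma;z).$$

*If $\mathcal R(F_\sigma;z)=0$, then $z\in M$ and $x$ is a KKT point of Problem (P).*

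*(ii) A point $z\in Z$ is a local minimizer of Problem $(P_\sigma)$ if and only if $z\in M$ and $x$ is a local minimizer of Problem (P).*

*(iii) A point $z\in\mathbb R^{n+q}$ is a global minimizer of Problem $(P_\sigma)$ if and only if $z\in M$ and $x$ is a global minimizer of Problem (P).*

*Every $x\in X$ has a lift $z\in M$, and $F_\sigma(z)=f(x)$ there. In particular, (2.2) is a smooth exact penalty with exponent $1$.*

*Proof. Step 1: normal directions.* The map $\psi$ is the $x$-component of $z-J^T(JJ^T+bI)^{-1}h$. This map fixes each point of $M$, and its derivative there is the orthogonal projector $\Pi$ onto the tangent space. On $M$ we also have $\nabla b=0$ and $\nabla^2b=2J^TJ$. Hence

$$\nabla F_\sigma(z')=\Pi(\nabla f(x'),0)\qquad\text{for }z'=(x',Y')\in M.\tag{2.12}$$

Choose an open tubular neighborhood $T\subset Z$ of $M$. Write its points as $z=z'+v$, with $z'\in M$ and $v$ normal to $M$ at $z'$. By Lemma 2.5, $T$ can be chosen so that $v^T\nabla^2b(z'+tv)v\ge c\|v\|^2$ for $0\le t\le1$. For large $\sigma$, we then have $v^T\nabla^2F_\sigma(z'+tv)v\ge c\sigma\|v\|^2$. Since $\nabla F_\sigma(z')\cdot v=0$, integration gives

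$$\sigma\|v\|\le C\|\nabla F_\sigma(z)\|,\qquad F_\sigma(z)\ge f(x')+c\sigma\|v\|^2.\tag{2.13}$$

*Step 2: points outside $T$.* Let $\Delta(x)\le\delta$, and let $\|Y\|$ be large. By (2.7),

$$\langle\nabla_Yb,Y\rangle=4\|S(Y)\|^2-4\langle P(x),S(Y)\rangle\ge c\|Y\|^4.$$

Together with Lemma 2.7 and compactness, this shows that $\mathcal R(b;\cdot)\ge c$ on $Z\setminus T$.

For large $\|Y\|$, we have $JJ^T+bI\succeq c\|Y\|^4I$, while the first two derivatives of this matrix are $O(\|Y\|^3)$. So its inverse, and the first two derivatives of its inverse, are $O(\|Y\|^{-4})$. Since $h$ and its first two derivatives are $O(\|Y\|^2)$, both $D\psi$ and $D^2\psi$ are bounded on $Z$. Thus, for large $\sigma$,

$$\mathcal R(F_\sigma;z)\ge c\sigma-C>1\qquad\text{on }Z\setminus T.$$

*Step 3: proof of (i).* Put $\epsilon=\mathcal R(F_\sigma;z)$. Taking $\mu=0$ shows that $\kappa_f$ is bounded on $\{\Delta\le\delta\}$, so we may assume that $\epsilon\le1$. Then $z=z'+v\in T$, and $\|v\|\le C\epsilon/\sigma$ by (2.13). The second and third derivatives of $F_\sigma$ are $O(\sigma)$ on $T$, so $\mathcal R(F_\sigma;z')\le C\epsilon$.

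At $z'$, let $\lambda=(JJ^T)^{-1}DP(x')\nabla f(x')$, which is bounded. By (2.12),

$$\nabla F_\sigma(z')=\big(\nabla f(x')-DP(x')^T\lambda,\ DS(Y')^T\lambda\big).$$

Pairing the second component with $Y'$ and using $S(Y')=P(x')$, we find

$$\|\nabla f(x')-DP(x')^T\lambda\|+|\langle\lambda,P(x')\rangle|\le C\epsilon.\tag{2.14}$$

Now move from $z'$ along the line (2.10). On this line $h_j=-t^2|p|^2$, the other components of $h$ vanish, and $b=O(t^4)$. By (2.3),

$$F_\sigma=f(x')+t^2\langle\lambda_j,|p|^2\rangle+O(t^3).$$

Hence $\langle\lambda_j,|p|^2\rangle\ge-C\epsilon\operatorname{av}(|p|^2)$. In other words, $\langle\lambda_j,\cdot\rangle+C\epsilon\operatorname{av}$ is nonnegative on $\mathcal K$. Since $1\in\mathcal P_N$, the M. Riesz extension theorem represents this functional by a nonnegative measure $\tau_j$ on $\Omega$. Its mass is bounded.

Put $\mu_j=\rho_j(x',\cdot)\tau_j$. From (2.14),

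$$\sum_j\int g_j(x',\cdot)\,d\mu_j\le C\epsilon,\qquad \Big\|\nabla f(x')-\sum_j\int\nabla_xP_j(x')\,d\tau_j\Big\|\le C\epsilon.$$

On $X\times\Omega$ we have $\|\nabla_xP_j-\rho_j\nabla_xg_j\|=g_j\|\nabla_x\rho_j\|\le C\rho_jg_j$. It follows that

$$\Big\|\nabla f(x')-\sum_j\int\nabla_xg_j(x',\cdot)\,d\mu_j\Big\|\le C\epsilon.$$

Since $x'\in X$ and $\|x-x'\|\le C\epsilon$, the same measures give $\kappa_f(x)\le C\epsilon$. If $\epsilon=0$, then $z=z'$ and the $\mu_j$ are KKT multipliers.

*Step 4: proof of (ii) and (iii).* A local minimizer $z\in Z$ lies in $M$ by (i). Since $F_\sigma=f$ on $M$, Lemma 2.6 shows that no sequence in $X$ tending to $x$ can have smaller objective values. So $x$ is a local minimizer of Problem (P). The converse follows from the second inequality in (2.13).

Finally, $b\ge c$ on $\mathbb R^{n+q}\setminus T$, so $F_\sigma\ge c\sigma-L>L$ there for large $\sigma$. Together with (2.13), this proves (iii). □

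For typical objectives, more can be said. Let $x^*$ be a KKT point at which all interior zeros have order two and all endpoint zeros have order one. Near $x^*$, the set $X$ is then given by the smooth inequalities $g_{j_\nu}(x,\omega_\nu(x))\ge0$, where $\omega_\nu(x)$ is the nearby local minimizer of $g_{j_\nu}(x,\cdot)$ on $\Omega$; see [12]. Let $\Sigma$ be the local manifold on which they are all active. We call $x^*$ *nondegenerate* if, in addition, all its multipliers are positive and the Hessian of $f|_\Sigma$ at $x^*$ is nonsingular. Such KKT points are isolated.

**Theorem 2.9.** *Let (A1)–(A3) hold, and let every KKT point of Problem (P) be nondegenerate. Then, for almost every $u$ and with the parameters of Theorem 2.8, every $z^*\in Z$ with $\mathcal R(F_\sigma;z^*)=0$ projects to a strict local minimizer $x^*$ of Problem (P). Moreover, with $M^*=\{z\in M:x=x^*\}$,*

$$F_\sigma(z)\ge F_\sigma(z^*)+c\operatorname{dist}(z,M^*)^2\qquad\text{for }z\text{ near }z^*.\tag{2.15}$$

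*Proof.* For a KKT point $x^*$ and an index $j$, write $P_j(x^*)=W_{j,x^*}Q$ and $k=\deg W_{j,x^*}$. By Lemma 2.4(c), $u\mapsto Q$ is linear and onto $\mathcal P_{N-k}$. By Sard's theorem, for almost every $u$, the polynomial $Q$ is a regular value of the map $(r_s)\mapsto\sum_s|r_s|^2$ on polynomials of degree at most $N-k$. There are countably many pairs $(x^*,j)$, so we may assume this for all of them.

By Theorem 2.8, $z^*\in M$ and $x^*$ is a KKT point. Let $x(t)$ be a smooth curve in $\Sigma$ with $x(0)=x^*$. Then $P_j(x(t))=|a_t|^2Q_t$, with $a_t$ and $Q_t$ smooth in $t$. Indeed, up to a constant, $a_t$ is the product of the factors $\zeta^2-2\omega_\nu(x(t))\zeta+1$ for interior zeros and $\zeta\mp1$ for endpoint zeros.

By (2.8) and the implicit function theorem, the curve lifts to a smooth curve in $M$ through $z^*$. Second-order stationarity gives $\frac{d^2}{dt^2}f(x(t))\ge0$ at $t=0$. So the Hessian of $f|_\Sigma$ is positive definite. The usual second-order sufficient condition now gives $f(x)-f(x^*)\ge c\|x-x^*\|^2$ on $X$ near $x^*$.

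Let $z\in M$ be near $z^*$, and put $\epsilon^2=f(x)-f(x^*)$. With multipliers $\mu_\nu>0$, the KKT equation gives

$$\sum_\nu\mu_\nu\,g_{j_\nu}(x,\omega_\nu(x^*))=\nabla f(x^*)\cdot(x-x^*)+O(\|x-x^*\|^2)=O(\epsilon^2).$$

All terms on the left are nonnegative. So each column $p_s$ of $Y_j$ is $O(\epsilon)$ at the zeros of $a_0$, and these zeros are simple. Division gives $p_s=a_0r_s+O(\epsilon)$, and hence $\sum_s|r_s|^2=Q+O(\epsilon)$. Since $Q$ is a regular value, $(r_s)$ is within $O(\epsilon)$ of an exact solution. Thus $\operatorname{dist}(z,M^*)\le C\epsilon$. This proves (2.15) on $M$, and (2.13) extends it to a full neighborhood. □

**Remark 1.** The extra hypothesis is generic. Take the perturbed constraints of Lemma 2.3 and add a linear term $y\cdot x$ to $f$. The solutions of (2.4), with one multiplier attached to each zero, form a manifold of dimension at most $n$. Equality holds only when all interior orders are two and all endpoint orders are one. The KKT equation expresses $y$ as a $C^1$ function on this manifold. So higher orders and zero multipliers occur only for a null set of $y$. By Sard's theorem, the same is true of singular Hessians on countably many local manifolds $\Sigma$ covering the remaining cases.

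## 3 Index sets of higher dimension

In this section $\Omega=[-1,1]^d$, and Definition 2.1 is unchanged. A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. We use the following case of Scheiderer's theorem [23, Corollary 4.25]:

*For $d\ge2$, the cone of polynomials of degree at most six that are nonnegative on $\mathbb R^d$ is not a spectrahedral shadow.*

The idea is that the gradient and Hessian of a penalty function at a single point would give approximate semidefinite representations of this cone, all of the same size.

**Theorem 3.1.** *Let $d\ge2$ and $0<\theta\le1$. Let $k>18/\theta$ be an integer, and let $x=(x_\alpha)_{|\alpha|<2k}\in\mathbb R^n$, where $\alpha\in\mathbb N^d$. Put*

$$g_1^0(x,\omega)=\|\omega\|^{2k}+\sum_{|\alpha|<2k}x_\alpha\omega^\alpha,\qquad g_2^0(x,\omega)=1-\|x\|^2.$$

*There is $\epsilon_0>0$ with the following property. If $g_1,g_2$ are smooth and $\|g_j-g_j^0\|_{C^{2k+1}(\mathbb R^n\times\Omega)}<\epsilon_0$, then the constraints $g_1\ge0$, $g_2\ge0$ have a nonempty compact feasible set, and admit no smooth exact penalty with exponent $\theta$.*

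*Proof. Step 1: a degenerate feasible point.* Let $\epsilon_0$ be small. Then $X\subset\{\|x\|\le2\}$. By the contraction principle, the equations

$$x_\alpha=-\frac1{\alpha!}\,\partial_\omega^\alpha(g_1-g_1^0)(x,0),\qquad|\alpha|<2k,$$

have a solution $x_0$ close to $0$. All derivatives of $g_1(x_0,\cdot)$ of order less than $2k$ vanish at $\omega=0$. Taylor's formula gives

$$\tfrac12\|\omega\|^{2k}\le g_1(x_0,\omega)\le2\|\omega\|^{2k},\qquad g_2(x_0,\omega)\ge\tfrac12\qquad\text{on }\Omega.\tag{3.1}$$

In particular, $x_0\in X$.

Put $\gamma(\omega)=\nabla_xg_1(x_0,\omega)$, so that $\|\gamma(\omega)\|_\infty\le2$. The map that sends $\xi\in\mathbb R^n$ to the Taylor coefficients of $\gamma(\omega)\cdot\xi$ at $0$ of order less than $2k$ is close to the identity. It is therefore invertible.

*Step 2: test objectives.* Suppose that a smooth exact penalty with exponent $\theta$ exists. Let $\chi$ be a smooth compactly supported function equal to $1$ on $\{\|x\|\le2\}$. For $\|y\|_\infty\le3$, put

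$$f_y(x)=a\,\chi(x)\big(\|x-x_0\|^2+y\cdot(x-x_0)\big),$$

where the constant $a>0$ is so small that $\|f_y\|_{C^3}\le1$ for all these $y$. Write $F_y=F^{f_y}$.

By (E1), $F_0$ has a minimizer $z_0$ with $x$-component $x_0$, and $F_0(z_0)=0$. The affine function $y\mapsto F_y(z_0)$ vanishes at $0$ and is at least $\min_Xf_y\ge-a\|y\|^2/4$. So it is identically zero.

Since $\nabla_x^2g_1$ is small, every $x\in X$ satisfies

$$0\le g_1(x,\omega)\le g_1(x_0,\omega)+\gamma(\omega)\cdot(x-x_0)+\|x-x_0\|^2.$$

By (3.1) and (E1), it follows that

$$F_{\gamma(\omega)}(z)\ge F_{\gamma(\omega)}(z_0)-2a\|\omega\|^{2k}\qquad\text{for all }z\in Z.$$

The $F_y$ form a bounded finite-dimensional affine family, so their third derivatives are uniformly bounded near $z_0$. Apply the last inequality at $z_0\pm tv$, where $\|v\|=1$ and $t=\|\omega\|^{2k/3}$. For small $\omega$, we get

$$\pm t\,\nabla F_{\gamma(\omega)}(z_0)\cdot v+\tfrac12t^2\,v^T\nabla^2F_{\gamma(\omega)}(z_0)\,v\ge-Ct^3.$$

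Adding the two inequalities bounds the Hessian from below, and taking them separately bounds the gradient. Thus

$$\mathcal R(F_{\gamma(\omega)};z_0)\le C\|\omega\|^{2k/3}.\tag{3.2}$$

This also holds at $\omega=0$, where $z_0$ is a minimizer.

*Step 3: matrix inequalities of fixed size.* Let $A(y)$ be the block diagonal matrix whose blocks are $\nabla^2F_y(z_0)$, the scalars $\pm\partial_iF_y(z_0)$, the scalars $2\pm y_\alpha$, and the scalar $1$. We extend it affinely to all $y\in\mathbb R^n$ and denote its size by $\ell$. For small $r>0$, put

$$A_r(y)=A(y)+r^{k/3}I.$$

Then $A_r(0)\succ0$. If $A_r(y)\succeq0$, then $\|y\|_\infty\le3$ and $\mathcal R(F_y;z_0)\le Cr^{k/3}$. Hence, by (E2),

$$A_r(y)\succeq0\quad\Longrightarrow\quad\kappa_{f_y}(x_0)\le Cr^{\theta k/3}.\tag{3.3}$$

If $s\in\mathbb R^d$ and $\|s\|\le r^{-1/4}$, the right side of (3.2) at $\omega=rs$ is at most $Cr^{k/2}$. So, for small $r$,

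$$G_r(s):=A_r(\gamma(rs))\succ0\qquad\text{whenever }\|s\|\le r^{-1/4}.$$

*Step 4: approximate factorizations.* Let $p$ be a polynomial of degree at most six that is nonnegative on $\mathbb R^d$. The coefficients of $r^6p(\omega/r)$ are bounded for $r\le1$. By Step 1, there is $\xi_r$ with $\|\xi_r\|\le C_p$ and

$$|\gamma(\omega)\cdot\xi_r-r^6p(\omega/r)|\le C_p\|\omega\|^{2k}\qquad\text{on }\Omega.\tag{3.4}$$

Here $C_p$ denotes constants that depend on $p$ but not on $r$. By (3.1) and (3.4),

$$\nabla_xg_j(x_0,\omega)\cdot\xi_r\ge-C_p\,g_j(x_0,\omega),\qquad j=1,2.$$

Integrate these inequalities against arbitrary nonnegative measures. Since $\nabla f_y(x_0)=ay$, the definition of $\kappa$ gives $y\cdot\xi_r\ge-C_p\kappa_{f_y}(x_0)$.

By (3.3), the affine function $r^{-6}y\cdot\xi_r+C_pr^{\theta k/3-6}$ is therefore nonnegative on $\{y:A_r(y)\succeq0\}$. This matrix inequality is strictly feasible. Semidefinite duality provides $H_r\succeq0$ such that

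$$r^{-6}y\cdot\xi_r+C_pr^{\theta k/3-6}=\langle H_r,A_r(y)\rangle\qquad\text{for all }y,$$

where the constant block of $A_r$ absorbs the nonnegative constant in the dual representation. Substitute $y=\gamma(rs)$ and use (3.4). Since $\theta k>18$,

$$\sup_{\|s\|\le r^{-1/4}}\big|\langle H_r,G_r(s)\rangle-p(s)\big|\le C_p\big(r^{3k/2-6}+r^{\theta k/3-6}\big)\to0\qquad(r\to0).\tag{3.5}$$

*Step 5: passage to the limit.* Let $B_r\succ0$ maximize the determinant on the compact convex hull of

$$\big\{(1+\|s\|^2)^{-3}G_r(s):\|s\|\le r^{-1/4}\big\}.$$

It does not depend on $p$. Put

$$\tilde G_r(s)=B_r^{-1/2}G_r(s)B_r^{-1/2},\qquad \tilde H_r=B_r^{1/2}H_rB_r^{1/2}.$$

This leaves the inner products in (3.5) unchanged. The first-order condition for maximizing $\log\det$ gives

$$\operatorname{tr}\tilde G_r(s)\le\ell\,(1+\|s\|^2)^3.$$

Since $B_r$ lies in the convex hull, (3.5) gives

$$\operatorname{tr}\tilde H_r=\langle H_r,B_r\rangle\le\sup_{\|s\|\le r^{-1/4}}\frac{\langle H_r,G_r(s)\rangle}{(1+\|s\|^2)^3}\le C_p.$$

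By a diagonal argument, there is a sequence $r\to0$, independent of $p$, along which $\tilde G_r(s)\to G(s)\succeq0$ for every $s\in\mathbb Q^d$. For each $p$, a further subsequence gives $H\succeq0$ with

$$p(s)=\langle H,G(s)\rangle\qquad\text{for all }s\in\mathbb Q^d.\tag{3.6}$$

Conversely, a polynomial satisfying (3.6) for some $H\succeq0$ is nonnegative on $\mathbb R^d$. The equations (3.6) define a linear subspace of the finite-dimensional space of pairs $(p,H)$. So the cone of nonnegative polynomials of degree at most six is a spectrahedral shadow. This contradicts Scheiderer's theorem. □

**Remark 2.** At $x_0$ there is just one active index, and its gradient is nonzero. So the obstruction is not visible in the tangent cone, which is a half-space.

To compare the two main theorems, let $\mathcal C(n,m,d)$ be the set of smooth constraint systems that have a strictly feasible point and for which $\{x:\max_{j,\omega}\phi_j\le\epsilon\}$ is bounded for some $\epsilon>0$. Give it the topology of uniform convergence of each derivative on $\mathbb R^n\times\Omega$.

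**Corollary 1.** *Fix $0<\theta\le1$ and $d\ge1$. The systems admitting a smooth exact penalty with exponent $\theta$ are dense in $\mathcal C(n,m,d)$ for all $n$ and $m$ if and only if $d=1$.*

*Proof.* For $d=1$, apply Lemma 2.3 and Theorem 2.8. For $d\ge2$, the system $(-g_1^0,-g_2^0)$ belongs to $\mathcal C(n,2,d)$, and Theorem 3.1 applies to a neighborhood of it. □

## 4 Algorithm and example

We return to $\Omega=[-1,1]$. Since $F_\sigma$ is smooth, unconstrained methods apply to it without modification. We illustrate this with the cubic regularization of Newton's method [20].

**Algorithm 1**

**Step 1.** Choose an admissible $\delta$ and a point $z^{(0)}\in Z$. Draw a positive vector $u$ from a distribution with a density.

**Step 2.** Fix $\Lambda$, then $\sigma$, then $H$, each sufficiently large. Set $k=0$.

**Step 3.** Let $v^{(k)}$ be a global minimizer of

$$\nabla F_\sigma(z^{(k)})\cdot v+\tfrac12v^T\nabla^2F_\sigma(z^{(k)})\,v+\tfrac H6\|v\|^3.$$

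**Step 4.** Set $z^{(k+1)}=z^{(k)}+v^{(k)}$, increase $k$ by one, and return to Step 3.

The starting point need not be feasible, and no parameter changes during the iteration.

**Theorem 4.1.** *Let (A1)–(A3) hold, and suppose that $F_\sigma$ and its derivatives are evaluated exactly. With probability one, $\kappa_f(x^{(k)})\to0$ and $\min_{i\le k}\kappa_f(x^{(i)})=O(k^{-1/3})$. If all KKT points are nondegenerate, then $x^{(k)}$ converges R-superlinearly to a strict local minimizer of Problem (P).*

*Proof.* Increase $\Lambda$ so that $b(z^{(0)})<\Lambda\delta$. Then increase $\sigma$ so that $\sigma(\Lambda\delta-b(z^{(0)}))>2L$. The sublevel set of $F_\sigma$ through $z^{(0)}$ is now compact and contained in $Z$. Let $H$ exceed the Lipschitz constant of $\nabla^2F_\sigma$ on a ball containing this set in its interior. By [20, Section 2], the iterates stay in the sublevel set and satisfy

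$$F_\sigma(z^{(k)})-F_\sigma(z^{(k+1)})\ge c\|v^{(k)}\|^3,$$
$$\|\nabla F_\sigma(z^{(k+1)})\|\le C\|v^{(k)}\|^2,\qquad\nabla^2F_\sigma(z^{(k+1)})\succeq-C\|v^{(k)}\|I.$$

So $\sum_k\|v^{(k)}\|^3<\infty$, and the first assertion follows from Theorem 2.8(i).

In the nondegenerate case, any limit point $z^*$ satisfies (2.15). For $C^2$ functions, this quadratic growth implies $F_\sigma(z)-F_\sigma(z^*)\le C\|\nabla F_\sigma(z)\|^2$ near $z^*$ [22, Propositions 2.4 and 2.8]. Put $E_k=F_\sigma(z^{(k)})-F_\sigma(z^*)$. Then $\|v^{(k)}\|\le CE_k^{1/3}$, and $E_{k+1}\le CE_k^{4/3}$ whenever $z^{(k+1)}$ is near $z^*$. Start from an iterate sufficiently close to $z^*$. By induction, the later steps have small total length, the iterates remain near $z^*$, and they converge to it R-superlinearly. □

**Example 1.** Let $x\in\mathbb R^3$ and

$$g_1=\omega^4+x_3\omega^2+x_2\omega+x_1,\qquad g_2=\tfrac1{16}-\|x\|^2+(1+\omega).$$

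The second constraint says that $\|x\|\le1/4$. At $x=0$, the first constraint has a zero of order four. By the implicit function theorem applied to (2.4), such a point persists under small smooth perturbations. The classical reduction fails there. Indeed, near $0$ the section $x_3=0$ of $X$ is $\{x_1\ge3|x_2/4|^{4/3}\}$, whose boundary is not $C^2$.

Nevertheless, (A2) holds. At $x=0$, the required vectors are $(1,0,0)$ and $(0,1,0)$. At any other feasible point, $g_1$ is positive at $\pm1$ and has at most two zeros $s$, each double, with independent gradients $(1,s,s^2)$. If $g_2$ is also active, we must check that $x$ is not in their span.

For one zero, $x=\mu(1,s,s^2)$ would give $\mu=g_1(x,0)\ge0$ and $s^4+\mu(1+s^2+s^4)=0$, so $x=0$. For two zeros $\pm s$, we have $x=(s^4,0,-2s^2)$, whereas the span is the plane $x_3=s^2x_1$. Hence Theorem 2.8 applies to every objective satisfying (A3). This includes objectives equal to $x_1$ near $X$, whose minimizer is the degenerate point itself.

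## 5 Conclusions

For generic smooth constraints on an interval with a nonempty compact feasible set, Problem (P) has a smooth unconstrained reformulation in finitely many variables. Among nearly feasible points, the reformulation preserves local minimizers in both directions, and its stopping test controls the KKT residual linearly. For index sets of dimension two or more, no fixed Hölder version of this control is generically attainable by $C^3$ exact penalty functions that are affine in the objective.

The results have some limits. For nonanalytic data, the construction depends on the preparation theorem and is not explicit. We have not estimated $N$ or the parameter thresholds, and we make no claim about numerical efficiency. Theorem 3.1 does not exclude exponents that depend on the constraints. Nor does it cover functions that are nonlinear in the objective, such as exact augmented Lagrangians.
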